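# LEARNING UNDER DUPLICATION AND DELETION: OPTIMAL RATES AND THE VALUE OF LOOKAHEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model trained on a stream is exposed to an attacker who deletes samples from each batch and duplicates others to restore its size. We ask how much can still be learned from such a stream, and how much the attacker loses by not seeing future batches. Consider realizable classification with VC dimension $d\ge2$, $T\ge md$ batches of size $m$, and up to $k\ge1$ deletions per batch. Against an online attacker, the minimax error is $\Theta\big(\frac km(d/T)^{1/(k+1)}\big)$, with absolute constants, and every empirical risk minimizer attains it. The logarithmic gap between empirical risk minimization and optimal learning on clean data therefore disappears under attack. If the attacker sees a fraction $\alpha$ of the stream ahead, the worst-case minimax error has $d$ replaced by $d\log^{(r)}(T/d)$, where the logarithm is iterated $r=\lceil1/\alpha\rceil$ times. Lookahead begins to matter at a sharp threshold of $T/\log^*(T/d)$ batches.

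## 1 INTRODUCTION

Training pipelines filter and replay data before a model sees it. An adversary who controls these operations can poison the model without forging any sample. Anonymous (2026) formalizes this threat for online learners. The attacker intercepts each i.i.d. batch, deletes and duplicates samples within a per-batch budget, and preserves the batch size. That work plans attacks against a fixed gradient learner, without access to future batches.

We study the same attacker against the best possible victim. If the budget could be pooled across batches, the attacker could erase a region of constant probability forever, and no learner would be consistent. A per-batch budget behaves differently. Occasionally $k+1$ samples of one batch fall in the region being hidden, and one of them gets through. This suggests the exponent $1/(k+1)$.

The remaining question is whether the attacker can profit from choosing adaptively which region to hide. Hiding several regions is harder than hiding one, since they compete for the same deletions. The attacker must therefore commit to a shrinking list of candidates, and its lookahead determines how fast the list shrinks.

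**Main Contributions**

- We determine the minimax error against the online attacker, up to absolute constants, for every class of VC dimension $d\ge2$. Every empirical risk minimizer (ERM) is optimal.
- We determine the value of lookahead over VC classes. Seeing the whole stream multiplies $d$ by $\log(T/d)$, whereas seeing 99% or 50% of it multiplies $d$ by $\log\log(T/d)$. The hierarchy continues and ends at lookahead $T/\log^*(T/d)$.
- Our lower bounds hold for all learners, including improper and randomized ones, already in VC dimension two. The separation between online and clairvoyant attackers also holds for linear classifiers.

## 2 RELATED WORKS

Carreau et al. (2025) study one-shot poisoning by deletion and replication. Online poisoning has been studied with clairvoyant attackers (Wang & Chaudhuri, 2018) and with attackers who see only the present (Zhang et al., 2020). We use the action set of Anonymous (2026). Under nasty noise (Bshouty et al., 2002; Blanc, 2026) the budget is pooled, and the optimal error does not vanish.

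On $n$ clean samples, the optimal error is $\Theta(d/n)$, while ERM can incur $\Theta(d\log(n/d)/n)$ (Haussler et al., 1994; Auer & Ortner, 2007). The closest rates to ours come from transfer learning. For i.i.d. source data with transfer exponent $\rho$, the noiseless bounds of Hanneke & Kpotufe (2019) are $\Omega((d/n)^{1/\rho})$ and $O((d\log(n/d)/n)^{1/\rho})$. In our problem $k+1$ plays the role of $\rho$, and uniform convergence leaves the same logarithmic gap. We close it for dependent, adversarially selected data.

The closest adversary is the monotone adversary of Larsen et al. (2026), who inserts correctly labeled points after seeing the sample. They show that ERM keeps its usual guarantee and that known optimal learners lose theirs. Mehrotra (2026) shows that the logarithm is unavoidable in that model for $d\ge2$. Our lower bound shares the idea of making two targets that differ on an unseen point produce the same data. Our attacker, however, cannot insert points, is forced to leak others, and must act before it has seen the whole stream.

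Repeated conditioning on a small region, and the resulting iterated logarithms, appear in Simon's (2015) analysis of majority votes. Here the region comes from the attacker's budget, which is why no voting is needed. We hide leaked samples in multinomial noise, as in the privacy blanket of Balle et al. (2019).

## 3 METHODOLOGY

Sections 3.1 and 3.2 define the attacker and the victim. Sections 3.3 and 3.4 explain the ideas behind the two bounds.

### 3.1 Attack formulation

At each time $t=1,\dots,T$, a batch $\mathbf z_t$ of $m$ independent samples is drawn from a law $P$ on $\mathcal X\times\{0,1\}$. The attacker chooses multiplicities $\boldsymbol a_t$ from
$$\mathcal A=\Big\{\boldsymbol a\in\{0,\dots,L\}^m:\ \sum_i a_i=m,\ \|\boldsymbol a-\mathbf 1\|_1\le B\Big\}.$$
A sample is *retained* if its multiplicity is positive. Put
$$k=\min\{\lfloor B/2\rfloor,\ m-\lceil m/L\rceil\},\qquad q=k+1,$$
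and assume $k\ge1$.

An action with $j$ zeros has $\|\boldsymbol a-\mathbf 1\|_1=2j$ and $(m-j)L\ge m$. Hence at most $k$ samples are deleted, and every multiplicity is at most $q$. Conversely, the attacker can retain any $m-k$ samples and pad them by a rule that depends only on the retained multiset.

The attacker knows $P$ and the victim's algorithm. It has **lookahead** $W$ if $\boldsymbol a_t$ depends only on the batches up to time $t+W-1$ and on independent randomness. Thus $W=1$ is the online attacker and $W=T$ is the clairvoyant one.

### 3.2 Victim's learning model

The victim receives each poisoned batch as a multiset and outputs a classifier $\hat h$. Its error is $\operatorname{err}(\hat h)=P(\hat h(x)\ne y)$. An ERM over a class $\mathcal H$ minimizes the number of mistakes on the poisoned stream. We assume the usual measurability conditions on $\mathcal H$.

The minimax error is
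$$\mathcal R_W(\mathcal H,T)=\inf_{\text{victim}}\ \sup_{P,\ \text{attacker}}\ \mathbb E\operatorname{err}(\hat h),$$
where $P$ is realizable by $\mathcal H$ and the attacker has lookahead $W$. We write $\mathcal R_W(d,T)$ for its supremum over classes of VC dimension at most $d$.

Throughout, $\log x=\max\{1,\ln x\}$, and $\log^{(r)}$ is its $r$-fold iterate. The least $r\ge1$ with $\log^{(r)}x=1$ is $\log^*x$. The letters $c,C,C_0,\dots$ denote positive absolute constants.

### 3.3 Localization of the attack

Call a clean batch *trapped* in a set $A$ if at least $q$ of its samples lie in $A$. Such a batch always yields a retained sample in $A$.

Suppose that the attacker hides $j$ error sets throughout a block of batches. It then hides their union. The complexity of the union grows linearly in $j$, but the trapping probability grows as the $q$-th power of its mass. Since $q\ge2$, all hidden sets must lie mostly in one small region. On a later block that the attacker has not yet seen, uniform convergence is needed only inside this region. Each such block replaces the logarithmic factor by its logarithm.

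### 3.4 Attack with lookahead

The matching attack splits the stream into $r$ blocks that it can see in full. It starts with many groups of rare points and selects a group that traps no batch of the first block. It then selects a subgroup for the second block, and so on. One exponential in the number of candidates is spent per block, and one point survives unseen.

To defeat every learner, the other samples must not reveal the label of that point. We therefore give $P$ a very light reservoir of *decoys*. The attacker deletes most decoys and releases those that disguise its forced leaks.

## 4 THEORETICAL ANALYSIS

We first bound the error of ERM. The bound also tolerates label noise.

**Theorem 1.** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$ and $T\ge md$. Suppose that some $h^*\in\mathcal H$ has error at most $\nu\le1/m$. Let $r\ge1$ be an integer with*
$$\xi:=1-\frac{(r-1)(W-1)}T>0 .$$
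*For every attacker with lookahead $W$ and every $\delta\in[e^{-T},1)$, with probability at least $1-2\delta$, every ERM satisfies*
$$\operatorname{err}(\hat h)\le\frac C\xi\cdot\frac km\left(m\nu+\frac{d\log^{(r)}(T/d)+\ln(1/\delta)}T\right)^{1/(k+1)}.$$

*Proof.* Appendix A.1. □

For $W=1$ we may take $r$ arbitrarily large, so no logarithm remains. The next theorem shows that no learner does better in the realizable case.

**Theorem 2.** *Let $T\ge d\ge2$.*

*(a) Every class $\mathcal H$ of VC dimension $d$ satisfies $\mathcal R_1(\mathcal H,T)\ge c\frac km(d/T)^{1/(k+1)}$.*

*(b) For every integer $r$ with $rW\ge T$,*
$$\mathcal R_W(d,T)\ge c\,\frac km\left(\frac{d\log^{(r)}(T/d)}T\right)^{1/(k+1)}.$$

*(c) For $W=T$, $r=1$ and $d\ge5$, the bound in (b) holds for homogeneous halfspaces in $\mathbb R^d$.*

*Proof.* Appendices A.2 and A.3. □

**Corollary 1.** *Let $d\ge2$ and $T\ge md$, and fix $\gamma\in(0,1)$ and $\alpha\in(0,1]$.*

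1. *If $W-1\le(1-\gamma)T/\log^*(T/d)$, then every class of VC dimension $d$ satisfies*
$$\mathcal R_W(\mathcal H,T)=\Theta_\gamma\Big(\tfrac km\,(d/T)^{1/(k+1)}\Big).$$
2. *If $W\ge(1+\gamma)T/\log^*(T/d)$ and $k$ is fixed, then $\mathcal R_W(d,T)/\mathcal R_1(d,T)\to\infty$ as $T/d\to\infty$.*
3. *If $W=\lceil\alpha T\rceil$, then*
$$\mathcal R_W(d,T)=\Theta_\alpha\left(\frac km\Big(\frac{d\log^{(\lceil1/\alpha\rceil)}(T/d)}T\Big)^{1/(k+1)}\right).$$

*Every ERM attains the rates in 1 and 3.*

*Proof.* Appendix A.4. □

For example, the experiments of Anonymous (2026) use $m=10$, $L=2$ and $B=10$, so $k=5$. With this budget, an online attacker slows the optimal realizable rate from $d/T$ to $(d/T)^{1/6}$. For linear classifiers with $d\ge5$, a clairvoyant attacker slows it to $(d\log(T/d)/T)^{1/6}$.

## 5 CONCLUSION

A per-batch duplication-and-deletion attacker slows realizable learning polynomially but cannot stop it. ERM is an optimal defense and needs no knowledge of the budget or the lookahead. Foresight is worth an iterated logarithm, whose depth is the number of lookahead windows needed to cover the stream. We do not claim that the dependence on $\nu$ in Theorem 1 is optimal, and the minimax rate with label noise remains open.

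## A APPENDIX

### A.1 Proof of Theorem 1

The *error sets* $\{(x,y):h(x)\ne y\}$, for $h\in\mathcal H$, have VC dimension at most $d$. By Sauer's lemma they have at most $\Phi(n)=\exp(2d\log(n/d))$ traces on $n$ samples.

We use the relative deviation inequality (Vapnik, 1998; Cortes et al., 2019). Suppose that a family of events has $\mathbb S$ traces on $2n$ i.i.d. observations. Let $p$ be an event's probability and $\hat p$ its frequency in $n$ observations. Then $p-\hat p>\eta\sqrt p$ holds for some event with probability at most $4\,\mathbb E[\mathbb S]e^{-n\eta^2/4}$. Hence, with probability at least $1-\delta'$, all the events satisfy
$$np\le2n\hat p+4\ln(4\,\mathbb E[\mathbb S]/\delta').\tag{1}$$

Write $\|A\|=\min\{1,mP(A)/q\}$. A $\mathrm{Bin}(m,q/m)$ variable has median $q$. Keeping each of its successes independently with probability $\|A\|$ shows that
$$\Pr(\text{a batch is trapped in }A)\ge\|A\|^q/2.\tag{2}$$

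**Lemma 1.** *Fix a set $U$, a block of $n\le T$ batches, and $\zeta\ge0$. Let $N(A)$ count the batches of the block trapped in $A$, and put*
$$\mathcal E(U)=d\log\big((T/d)(22\|U\|)^q\big).$$
*With probability at least $1-e^{-\zeta}$, for all $j\ge1$ and all error sets $S_1,\dots,S_j$, the set $A=U\cap\bigcup_iS_i$ satisfies*
$$(n+1)\|A\|^q\le C_0\big(N(A)+j\mathcal E(U)+\zeta\big).$$

*Proof.* Since $\|A\|\le1\le\mathcal E(U)$, it suffices to bound $n\|A\|^q$ for $n\ge1$. Fix $j$ and consider the events "the batch is trapped in $A$". Among $2n$ batches, let $Y$ count the samples that lie in $U$ and belong to a batch trapped in $U$. The events are determined by the trace of $A$ on these samples, so $\mathbb S\le\min\{2^Y,\Phi(Y)^j\}$.

Put $w=(22\|U\|)^q$. If $w\le1$, then
$$\sum_{l\ge q}\binom ml(4P(U))^l\le\sum_{l\ge q}(11\|U\|)^l\le w/2 .$$
Thus $\mathbb E4^Y\le(1+w/2)^{2n}\le e^{Tw}$. Splitting at $Y=2Tw$ gives
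$$\mathbb E\,\mathbb S\le\Phi(2Tw)^j+2^{-2Tw}\,\mathbb E4^Y\le\Phi(2Tw)^j+1 .$$
If $w>1$, then $Y/d\le2mT/d\le2(Tw/d)^2$, because $m\le T/d$.

In both cases $\ln(4\,\mathbb E\,\mathbb S)\le Cj\mathcal E(U)$. Apply (1) with $\delta'=2^{-j}e^{-\zeta}$, use (2), and take a union bound over $j$. □

Fix $\varphi\ge0$. Call an error set *light* in a block if it contains at most $\varphi$ retained samples of that block.

**Lemma 2.** *Let $\tau\in(0,1]$ and $b=C_0(\varphi+\mathcal E(U)+\zeta)/(n+1)$. There is a set $U'\subseteq U$, determined by $P$, $U$ and the retained samples of the block, such that every light $S$ satisfies*
$$\tfrac mqP\big((S\cap U)\setminus U'\big)\le\tau .$$
*On the event of Lemma 1, every light $S$ has $\|S\cap U\|^q\le b$, and $\|U'\|^{q-1}\le2b/\tau$.*

*Proof.* Start from $U'=\emptyset$. While some light $S$ violates the displayed inequality, add $S\cap U$ to $U'$. Each step adds mass more than $q\tau/m$, so the process stops.

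If $A$ is the intersection of $U$ with a union of $j$ light sets, then $N(A)\le j\varphi$. Lemma 1 gives $\|A\|^q\le jb$. The case $j=1$ is the first claim.

If the process stops after $j$ steps with $\|U'\|<1$, then $j\tau\le\|U'\|$, and so $\|U'\|^{q-1}\le b/\tau$. Otherwise let $j$ be the first step at which $\|U'\|=1$. Then $(j-1)\tau<1$, and so $1\le jb\le2b/\tau$. □

**Reduction to light sets.** By a Chernoff bound, with probability at least $1-\delta$, $h^*$ errs on at most $2mT\nu+\ln(1/\delta)$ clean samples. Multiplicities are at most $q$. On this event, the error set $S$ of every ERM therefore contains at most
$$\varphi:=q\big(2mT\nu+\ln(1/\delta)\big)\le3qT$$
retained samples, and is light in every block. Put
$$\Lambda=\log^{(r)}(T/d),\qquad\Gamma=\varphi+d\Lambda/\xi+\ln(1/\delta),\qquad\varepsilon=\Big(\frac{\Gamma}{\xi T}\Big)^{1/q}.$$
Since $(2q)^{1/q}\le2$ and $\xi^{-2/q}\le1/\xi$, it suffices to prove $P(S)\le Cq\varepsilon/m$.

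**Large $\varepsilon$.** The set $S$ contains at most $\varphi+kT\le4qT$ clean samples. Apply (1) to all $mT$ samples. With probability at least $1-\delta$,
$$mT\,P(S)\le8qT+C\big(d\log(2mT/d)+\ln(1/\delta)\big)\le C'qT .$$
This settles the case $\varepsilon\ge c_0$, for any absolute constant $c_0\in(0,1)$. Assume from now on that $\varepsilon<c_0$.

**Localization.** Choose blocks numbered $s=r,\dots,1$ in time order, of lengths $n_s=\lfloor\xi T2^{-s}\rfloor$, with $W-1$ batches between consecutive blocks. They fit by the definition of $\xi$.

Let $U_r$ be the whole space. In block $s$, apply the two lemmas with $U=U_s$, $\zeta=\ln(1/\delta)+s$ and $\tau=\varepsilon2^{-s}$. Denote the resulting $b$ and $U'$ by $b_s$ and $U_{s-1}$. Because of the gaps, $U_s$ is independent of the clean batches of block $s$. Hence all $r$ events of Lemma 1 hold with probability at least $1-\delta$.

Let $R_s=\max\{1,\|U_s\|/\varepsilon\}$. Since $\Gamma/d\ge1/\xi$, we have $T\varepsilon^q/d\le(\Gamma/d)^2$. Therefore
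$$\mathcal E(U_s)\le2\Gamma+5qd\log R_s .$$
Using $d\le\Gamma/\Lambda$ and $\zeta\le s\Gamma$, we obtain
$$b_s\le C_1q\,4^s\varepsilon^q\big(1+(\log R_s)/\Lambda\big).\tag{3}$$
Lemma 2 and $q^{1/(q-1)}\le2$ now give
$$R_{s-1}\le C_2\,8^s\log R_s,\qquad R_r\le T/d.$$

Choose $C_3\ge1$ such that $C_28^s(\ln C_3+5s+1)\le C_364^{s-1}$ for all $s\ge1$. Downward induction yields $R_s\le C_364^s\log^{(r-s)}(T/d)$. In particular $\log R_1\le C\Lambda$, and (3) gives $b_1^{1/q}\le C_4\varepsilon$, with $C_4\ge1$ independent of $c_0$.

Take $c_0=1/(2C_4)$. Then $\|S\cap U_1\|\le C_4\varepsilon<1$, so
$$\tfrac mqP(S)\le\|S\cap U_1\|+\sum_{s=2}^r\tfrac mqP\big((S\cap U_s)\setminus U_{s-1}\big)\le(C_4+1)\varepsilon.\qquad\square$$

### A.2 A class of VC dimension two

A *cycle* of length $j\ge2$ in a set system consists of distinct sets $Q_1,\dots,Q_j$ and distinct vertices $u_i\in Q_i\cap Q_{i+1}$, with indices taken modulo $j$.

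For each prime power $p$, Lazebnik & Ustimenko (1995) construct a bipartite graph $D(5,p)$ on two copies of $\mathbb F_p^5$. It has girth at least 10, and each vertex has exactly one neighbor with any prescribed first coordinate. Given $2\le M\le n$, take $p\in[n,2n)$ a power of two. Restrict the first coordinates on the two sides to $M$ and $n$ values, as in Füredi et al. (1995). The result is an $M$-uniform, $n$-regular hypergraph on $Mp^4$ vertices with no cycle of length at most four.

Let $G_0$ be a single edge. Given a graph $G_{s-1}$ on $M_{s-1}$ vertices and an integer $n_s\ge M_{s-1}$, take this hypergraph with $(M,n)=(M_{s-1},n_s)$. Form $G_s$ by placing a copy of $G_{s-1}$ on each hyperedge. These copies are the *children* of $G_s$. The graph $G_s$ is regular of degree $\Delta_s=n_1\cdots n_s$, and
$$2\Delta_s\le M_s\quad(s\ge0),\qquad M_s\le16n_s^5\quad(s\ge1).\tag{4}$$

The *cells* of $G_r$ are $G_r$, its children, their children, and so on down to single edges. Two cells are nested or edge-disjoint. We need two facts.

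**(F1)** *Pairwise edge-disjoint cells form no cycle of length at most four. In particular, cells sharing two vertices are nested.*

Indeed, take the smallest cell containing such a cycle. Replace each member of the cycle by the child containing it, and merge consecutive repetitions. At least two children occur, so the hypergraph has a cycle of length at most four.

**(F2)** *Let $u\ne u'$ lie in a cell $Q$, and let $v\notin Q$. There are no cells $J\ni u,v$ and $J'\ni u',v$ that are both edge-disjoint from $Q$.*

If $J$ and $J'$ are nested, the larger shares two vertices with $Q$. Otherwise $J,J',Q$ form a cycle. Both cases contradict (F1).

Choose an endpoint $e^+$ of each edge $e$, and call the other $e^-$. For a vertex $v$, set $h_v(e)=1$ if $v=e^+$ or if some cell contains $v$ and $e^+$ but not $e$. Such a cell is a *witness*. Otherwise set $h_v(e)=0$. Let $\partial Q$ be the set of edges outside $Q$ that have an endpoint in $Q$.

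**Lemma 3.**
*(i) If $e=vv'$, then $h_v(e)\ne h_{v'}(e)$.*
*(ii) For every cell $Q$, the functions $h_v$ with $v\in Q$ agree on $\partial Q$.*
*(iii) The class $\{h_v\}$ has VC dimension at most two.*

*Proof.* (i) By (F1), a cell containing both endpoints of $e$ contains $e$. Hence $h_{e^-}(e)=0$.

(ii) Let $e\in\partial Q$. If $e^+\in Q$, then $Q$ is a witness for all its vertices. Otherwise $e^-\in Q$. Suppose that some $v\in Q$ has a witness $J$. By (i), $J$ omits $e^-$, so $v\ne e^-$. Since $J$ contains $e^+$ and omits $e^-$, it is edge-disjoint from $Q$. Then $J$ and the cell $\{e\}$ contradict (F2).

(iii) Suppose that $e_1,e_2,e_3$ are shattered. Let $u_i=e_i^+$ and $V_i=\{v:h_v(e_i)=1\}$. Let $Q$ be the smallest cell containing the three edges.

Suppose first that $u_1=u_2=u_3$. A witness for the pattern 100 contains $e_2,e_3$ but not $e_1$. A witness for 010 contains $e_1,e_3$ but not $e_2$. These cells are neither nested nor edge-disjoint, which is impossible.

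Now let $u_i\ne u_j$. For a vertex outside $Q$, any witness is edge-disjoint from $Q$. So (F2) gives $V_i\cap V_j\subseteq Q$. By (F1), each vertex of $V_i\cap V_j$ shares a child of $Q$ with $u_i$, and one with $u_j$. Shattering supplies at least two such vertices. As there are no cycles of length at most four, $u_i$ and $u_j$ share a child. By (F2), that child contains $V_i\cap V_j$.

By (F1), a single child $F$ therefore contains $u_1,u_2,u_3$, and it contains $V_i\cap V_j$ whenever $u_i\ne u_j$. By the minimality of $Q$ we may assume $e_3\notin F$, so every vertex of $F$ lies in $V_3$.

The pattern 110 now forces $u_1=u_2$, and hence $u_1\ne u_3$. The patterns 101 and 011 must then occur inside $F$, which forces $e_2\in F$ and $e_1\in F$. A vertex with pattern 100 lies outside $F$, so its witness is edge-disjoint from $F$. That cell is also a witness for $e_2$, a contradiction. □

### A.3 Proof of Theorem 2

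Our attackers always retain $m-k$ samples and pad them by a fixed rule. We may therefore give the victim the retained multisets. We repeatedly use $\binom mq\le(em/q)^q$.

**Part (a).** We adapt the argument of Ehrenfeucht et al. (1989). Take $d$ shattered points with independent uniform labels. Spread mass
$$\varepsilon=\frac q{em}\Big(\frac{d-1}{2qT}\Big)^{1/q}$$
equally over $d-1$ *rare* points, and put the rest on the remaining point. If a batch has at most $k$ rare samples, the attacker deletes all of them. Otherwise it retains the first $m-k$ samples.

The expected number of retained rare samples is at most $Tq\binom mq\varepsilon^q\le(d-1)/2$. The labels of unseen points remain uniform, so the expected error is at least $\varepsilon/4$.

**Part (b): parameters.** Put
$$D=\lfloor d/2\rfloor,\qquad\rho=T/D,\qquad\Lambda=\log^{(r)}(T/d),\qquad K=\frac{\Lambda}{170q^32^q}.$$
If $K<1$, then $\Lambda^{1/q}\le C$ and (a) suffices. Assume $K\ge1$, and build $G_r$ with
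$$g_s=qKM_s^q,\qquad n_s=\lceil e^{3g_{s-1}}\rceil .$$
Since $g_0\ge8$, (4) gives $M_s\le e^{16g_{s-1}}$, and hence $g_s\le e^{17qg_{s-1}}$. Therefore
$$170q^2g_s\le g_s^{10q}\le\exp(170q^2g_{s-1}).$$

Write $g=g_r$ and $\Delta=\Delta_r$, and let $E$ be the edge set of $G_r$. We have $170q^2g_0=\Lambda>1$, and exponentiating $\Lambda$ exactly $r$ times gives $T/d$. Thus
$$\rho\ge g^{10q},\qquad g\ge\max\{e^{24},q,r,|E|\}.\tag{5}$$

**The distribution.** The domain is $\{\star\}\cup([D]\times E)$, and $i$ is the *component* of a point $(i,e)$. A tuple of vertices $\mathbf v=(v_1,\dots,v_D)$ labels $\star$ by 0 and $(i,e)$ by $h_{v_i}(e)$. By Lemma 3, this class has VC dimension at most $2D\le d$.

Draw $\mathbf v$ uniformly, and put
$$\varepsilon=\frac q{em}(K/\rho)^{1/q},\qquad\beta=\varepsilon/g^4 .$$
A sample is labeled by $\mathbf v$ and generated as follows.

- With probability $\Delta\varepsilon$, it is a *signal*: a uniform component $i$ and a uniform edge at $v_i$.
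- With probability $\beta$, it is a *decoy*: a uniform element of $[D]\times E$.
- Otherwise it is $\star$.

The attacker knows $\mathbf v$ and can draw these marks from their conditional law, so we may assume that it sees them. The non-$\star$ mass $\sigma=\Delta\varepsilon+\beta\le M_r\varepsilon$ satisfies
$$m\sigma\le g\rho^{-1/q}\le g^{-9},\qquad q\binom mq\sigma^q\le g/\rho.\tag{6}$$

A batch is *quiet* if it has at most $k$ non-$\star$ samples. It is a *collision* if it has exactly $q$, all of them signals. Otherwise it is *bad*.

The cells containing $v_i$ form a tree whose leaves are the edges at $v_i$. For each $i$, the attacker orders the children of every node of this tree uniformly and independently. Each edge at $v_i$ thereby gets an *address* in $[n_r]\times\dots\times[n_1]$. The *transcript* records each sample's mark and component, the address of each signal, and the edge of each decoy. It is independent of $\mathbf v$ and the orderings.

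**The attack.** Split the stream into blocks $s=r,\dots,1$, in time order, of lengths $\lfloor T/r\rfloor$ or $\lceil T/r\rceil$. These lengths are at most $W$, so the attacker sees a whole block at its start. Initially every component is *alive* and has cell $Q_{i,r}=G_r$.

At the start of block $s$, process the components $i=1,\dots,D$ in order. Call a child $F\ni v_i$ of $Q_{i,s}$ *blocked* if some collision of the block has a signal in $\{i\}\times F$ and has all its signals in
$$(\{i\}\times F)\ \cup\bigcup_{i'<i,\ i'\text{ alive}}(\{i'\}\times Q_{i',s-1}).$$
Here cells are viewed as edge sets. Let $Q_{i,s-1}$ be the first unblocked child. If there is none, take the first child containing $v_i$ and declare $i$ permanently dead.

After this pass, a signal $(i,e)$ is *protected* if $i$ is alive and $e\in Q_{i,s-1}$. Every collision has an unprotected signal, since otherwise the child chosen for its largest component would have been blocked. The attacker retains the following samples.

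- From a collision: its first unprotected signal and $m-q$ stars.
- From a quiet batch whose only non-$\star$ sample is a decoy $(i,e)$ with $e\in\partial Q_{i,s-1}$: that decoy and $m-q$ stars.
- From any other quiet batch: $m-k$ stars.
- From a bad batch: its first $m-k$ samples.

The final cell $Q_{i,0}$ is an edge $e_i$ at $v_i$. Its address depends only on the transcript of the collisions.

Permuting the batches of a block preserves their law and the chosen cells, and it permutes the outputs. We may therefore assume that the victim sees only the histogram of outputs in each block.

**Survival.** Fix $i$ and $s$. Condition on $\mathbf v$, the orderings, the earlier blocks, and the positions and contents of the collisions in block $s$ that involve only components below $i$. This determines the choices for those components.

The other batches of the block are independent, each conditioned on an event of probability at least $1/2$. Each blocks at most one child. By (4), it blocks a given child with probability at most
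$$2q\binom mq\frac{(\Delta_{s-1}\varepsilon)^q}{D}\le\frac{g_{s-1}}T\le\frac12 .$$
So each child is unblocked with probability at least $e^{-2g_{s-1}}$. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). Hence all $n_s$ children are blocked with probability at most
$$(1-e^{-2g_{s-1}})^{n_s}\le\exp(-e^{g_{s-1}}).$$
Summing over $s$, component $i$ dies with probability less than $1/100$.

**A good event.** Symmetry among the components and (6) give three estimates.

- The expected number of signals of component $i$ in collisions is at most $g$.
- The expected number of non-quiet batches is at most $Tg/\rho$.
- The expected number of samples of component $i$ in bad batches is at most
$$\rho\Big[(q+1)\binom m{q+1}\sigma^{q+1}+q^2\binom mq\beta\sigma^{q-1}\Big]\le g\Big(m\sigma+\frac{q\beta}\sigma\Big)\le2g^{-2}.$$

Call $i$ *good* if it stays alive, occurs in no bad batch, has at most $10g$ signals in collisions, and at most $T/(4r)$ batches are non-quiet. By Markov's inequality and (5), $i$ is good with probability at least $1/2$.

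**Indistinguishability.** Let $\mathcal G$ be generated by $e_i$, the vertices and orderings of the other components, and the positions and transcripts of the non-quiet batches. It determines all chosen cells and whether $i$ is good.

Given the transcript, $v_i$ is uniform and $e_i$ is a uniform edge at $v_i$. Since $G_r$ is regular, $v_i$ is a uniform endpoint of $e_i$ given $\mathcal G$. Also given $\mathcal G$, the quiet transcripts are i.i.d. and independent of $v_i$ and its orderings.

Suppose that $i$ is good. Then $\mathcal G$ determines the outputs of all non-quiet batches, except for the identities of at most $10g$ retained signals of component $i$. Call these *leaks*. A leak in block $s$ is unprotected, so its edge lies in $\partial Q_{i,s-1}$. By Lemma 3(ii), the labels on this set do not depend on which endpoint of $e_i$ is $v_i$.

Block $s$ has $n\ge T/(4r)\ge T/(4g)$ quiet batches. Their outputs are i.i.d., with a law determined by $\mathcal G$. Each possible leak output has the same probability $\pi$ under this law. Since $m\varepsilon\ge\rho^{-1/2}/2$, (5) and (6) give
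$$\pi\ge\frac{m\beta(1-\sigma)^{m-1}}{D|E|}\ge\frac{\rho^{-1/2}}{4Dg^5},\qquad n\pi\ge\frac{\rho^{1/2}}{16g^6}\ge\frac{g^4}{16}.$$

Let $X$ and $X'$ be histograms of $n$ and $n+1$ draws from this law. For a leak output $o$, the law of $X+\mathbf 1_o$ has density $X'_o/((n+1)\pi)$ with respect to the law of $X'$. For two leak outputs $o\ne o'$ we have $\mathbb E(X'_o-X'_{o'})^2=2(n+1)\pi$. Therefore
$$\operatorname{TV}(X+\mathbf 1_o,\ X+\mathbf 1_{o'})=\frac{\mathbb E|X'_o-X'_{o'}|}{2(n+1)\pi}\le\frac1{\sqrt{2n\pi}}\le\frac3{g^2}.$$

Now change the leaks one at a time. Any two values of $v_i$ and its orderings that are compatible with $\mathcal G$ give laws of the block histograms within total variation $30/g\le1/2$. By Lemma 3(i), the two endpoints label $(i,e_i)$ differently. Hence the victim mislabels this point with conditional probability at least $1/4$, and with overall probability at least $1/8$.

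The point $(i,e_i)$ has mass at least $\varepsilon/D$. Summing over $i$, the expected error is at least
$$\frac\varepsilon8\ge c\,\frac km\Big(\frac{d\Lambda}T\Big)^{1/q}.$$

**Part (c).** For $r=1$, the attack uses only regularity, (4), and parts (i) and (ii) of Lemma 3 for single-edge cells. Take $G_1=K_{n_1,n_1}$, with its edges as children. A left vertex $a$ labels the edge $a'b'$ by $\mathbf 1[a'\ne a]$, and a right vertex $b$ labels it by $\mathbf 1[b'=b]$. These two functions differ on $ab$ and agree on every other edge at $a$ or $b$, as required.

Embed $ab$ as $(\omega_a,\omega_b,1)\in\mathbb R^5$, where the $\omega_a$ are distinct points of the unit circle. A line separates each $\omega_a$ from the others, so every function above has the form $\mathbf 1[\langle\theta,x\rangle>0]$. Use $D=\lfloor d/5\rfloor$ orthogonal copies, and let $\star$ be the origin. □

### A.4 Proof of Corollary 1

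Integrate the tail bound of Theorem 1 with $\nu=0$. The range $\delta<e^{-T}$ contributes at most $2e^{-T}\le2/(mT)$. Hence every ERM satisfies
$$\mathbb E\operatorname{err}(\hat h)\le\frac C\xi\cdot\frac km\Big(\frac{d\log^{(r)}(T/d)}T\Big)^{1/q}.$$

For part 1, take $r=\log^*(T/d)$, so that $\xi\ge\gamma$. Theorem 2(a) and $\mathcal R_W\ge\mathcal R_1$ give the lower bound.

For part 2, apply Theorem 2(b) with $r=\lceil\log^*(T/d)/(1+\gamma)\rceil$. Since $\log^*(T/d)-r\to\infty$, we have $\log^{(r)}(T/d)\to\infty$.

For part 3, take $r=\lceil1/\alpha\rceil$. Then $\xi\ge1-(r-1)\alpha>0$ and $rW\ge T$, so both theorems apply. □
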